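\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{task}[theorem]{Task}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\cs}{\mathsf{CountSketch}}
\newcommand{\tsk}{\mathsf{TensorSketch}}
\newcommand{\tsp}{\mathsf{TensorSparse}}

\title{Speeding Up Tensor Sketching: Sparse Subspace Embeddings\\ of Optimal Dimension for Every Order}
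\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study oblivious embeddings, with distortion $\epsilon$ and failure probability $\delta$, of $n$-dimensional subspaces of $(\R^d)^{\otimes q}$ that can be applied quickly to a tensor $u_1\otimes\cdots\otimes u_q$. The embedding of Ahle et al.\ takes $\wt O(\epsilon^{-2}q^5n)$ time for this, in addition to an input-sparsity term, and its columns are dense. We obtain the following results. Running times exclude the one-time sampling of hash tables.
\begin{itemize}
\item An embedding with the optimal $O(\epsilon^{-2}(n+\log(1/\delta)))$ rows and application time $\wt O(\epsilon^{-1}\sum_i\nnz(u_i)+\epsilon^{-2}q(n+q))$.
\item For every fixed $\gamma>0$, an embedding with the same bound on rows and only $O(\epsilon^{-1}\log(n/\delta))$ nonzeros per column, whatever the order $q$. The second term of the time grows by a factor $(nq/\epsilon\delta)^\gamma$.
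\item For $d\ge 40\epsilon^{-2}(n+q)$ and $\epsilon,\delta$ below absolute constants, every embedding computed by a fixed tree of bilinear maps needs intermediate vectors of total length $\Omega(\epsilon^{-2}q(n+q))$. Our first embedding matches this up to logarithms.
\end{itemize}
The main idea is an inequality for partial traces, which shows that $n$ and $q$ contribute additively to the error of a balanced tree of sketches. We also show that the Johnson--Lindenstrauss guarantee stated by Song, Xu and Zhang for their order-two $\tsp$ matrix is false. Our second embedding attains the rows and the sparsity that they claimed.
\end{abstract}

\section{Introduction}

Many algorithms work with vectors that are too long to write down but are tensor products of short ones. Examples are the features of the polynomial kernel, the columns of a Kronecker or Khatri--Rao design matrix, and the vectors $v\otimes v$ that Song, Xu and Zhang~\cite{sxz22} store in their inner product search data structures. To reduce their dimension we need a sketch that works directly on the factors. Often the same sketch must also be applied to a sparse vector with no product structure, such as the right-hand side of a regression problem. For that we need sparse columns.

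The $\tsp$ matrix of~\cite{sxz22} was designed to meet both needs at order two with the optimal number of rows. Its authors suggested using it to build subspace embeddings for polynomial and Gaussian kernels. We carry out this program for subspaces and for every order $q$. The main difficulty is the dependence on $q$. A sketch of order $q$ is assembled from about $q$ smaller ones, and each of them can distort an $n$-dimensional subspace as much as an ordinary sketch does. This suggests intermediate dimension $qn/\epsilon^2$ and time $q^2n/\epsilon^2$ at best. We show that no subspace is bad for many of the small sketches at once. Intermediate dimension $\wt O((n+q)/\epsilon^2)$ therefore suffices, and for tree-shaped sketches this is tight.

\subsection{Related Work}

\paragraph{Sketches for Tensor Products.} $\tsk$ is due to Pagh~\cite{p13}, and Avron, Nguyen and Woodruff~\cite{anw14} analyzed it as a subspace embedding. The closest earlier work is that of Ahle et al.~\cite{akk20}. They introduced the balanced tree of order-two sketches that we use, and obtained the first bounds polynomial in $q$. Song, Woodruff, Yu and Zhang~\cite{swyz21} improved the time for subspaces spanned by powers $x^{\otimes q}$. Other constructions include Kronecker-structured transforms~\cite{jkw21,bkw22} and dense tensor trains~\cite{cdf26}. There are also sampling methods that depend on the data~\cite{wz22}. Ma and Solomonik~\cite{ms22} proved cost lower bounds for Gaussian tensor networks that obey a particular sufficient condition for accuracy. Our lower bound allows arbitrary random bilinear maps on a tree.

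\paragraph{Sparse Embeddings.} For vectors without tensor structure, see Clarkson and Woodruff~\cite{cw13} and Kane and Nelson~\cite{kn14}. Nelson and Nguyen~\cite{nn13} conjectured that $O(\epsilon^{-2}(n+\log(1/\delta)))$ rows and $O(\epsilon^{-1}\log(n/\delta))$ nonzeros per column suffice. This was proved up to sub-polylogarithmic factors in~\cite{cdd25}. To our recollection it was proved in full by Heidary~\cite{h26}, by splitting multiplication operators according to degree. We borrow that method and claim no credit for the unstructured statement. The variants that we need are proved here from scratch.

\section{Subspace Embeddings for Tensor-Typed Inputs}

A random matrix $S$ is an \emph{$(n,\epsilon,\delta)$-oblivious subspace embedding} (OSE) if every fixed $U$ with at most $n$ orthonormal columns satisfies
\[
\Pr[\|U^\top S^\top SU-I\|>\epsilon]\le\delta.
\]
The case $n=1$ is the Johnson--Lindenstrauss property.

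\begin{task}[Tensor Subspace Embedding]
Given $q\ge2$ and $\epsilon,\delta\in(0,1/2)$, sample an $(n,\epsilon,\delta)$-OSE $S\in\R^{b\times d^q}$ such that $S(u_1\otimes\cdots\otimes u_q)$ can be computed quickly from $u_1,\ldots,u_q\in\R^d$.
\end{task}

We write $z=\sum_i\nnz(u_i)$ and $N=nq/(\epsilon\delta)$. The notation $\wt O$ hides a fixed power of $\log N$.

\subsection{Our Results}

\begin{theorem}[Informal version of Theorem~\ref{thm:main}, Part 1]\label{thm:fast}
There is an $(n,\epsilon,\delta)$-OSE with $O(\epsilon^{-2}(n+\log(1/\delta)))$ rows that, once sampled, can be applied to $u_1\otimes\cdots\otimes u_q$ in time $\wt O(\epsilon^{-1}z+\epsilon^{-2}q(n+q))$.
\end{theorem}

For $q\le n$ the time is nearly linear in both $q$ and $n$. At a small extra cost the columns can be made sparse.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}, Part 2]\label{thm:sparse}
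Fix $\gamma\in(0,1]$. There is an $(n,\epsilon,\delta)$-OSE with $O(\epsilon^{-2}(n+\log(1/\delta)))$ rows and $s=O(\epsilon^{-1}\log(n/\delta))$ nonzeros per column. Once sampled, it can be applied to $u_1\otimes\cdots\otimes u_q$ in time $O(sz+\epsilon^{-2}q(n+q)N^\gamma)$, and any column can be listed in time $O(qs)$. The constants depend only on $\gamma$.
\end{theorem}

\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]\label{thm:lowerinf}
Let $\epsilon<1/4$ and $d\ge40\epsilon^{-2}(n+q)$. If an $(n,\epsilon,1/10)$-OSE is computed by a fixed binary tree of random bilinear maps, then the output dimensions of these maps sum to $\Omega(\epsilon^{-2}q(n+q))$.
\end{theorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}\hline
{\bf References} & {\bf Rows} & {\bf Column Sparsity} & {\bf Time for $u_1\otimes\cdots\otimes u_q$}\\ \hline\hline
\cite{nn13} & $\epsilon^{-2}n$ & $\epsilon^{-1}$ & $\epsilon^{-1}\prod_i\nnz(u_i)$\\ \hline
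\cite{p13,anw14} & $\epsilon^{-2}3^qn^2$ & $1$ & $z+\epsilon^{-2}q3^qn^2$\\ \hline
\cite{akk20} & $\epsilon^{-2}qn^2$ & $1$ & $z+\epsilon^{-2}q^2n^2$\\ \hline
\cite{akk20} & $\epsilon^{-2}q^4n$ & dense & $\epsilon^{-2}q^4z+\epsilon^{-2}q^5n$\\ \hline
\cite{swyz21}, powers only & $\epsilon^{-2}n$ & dense & $d+\epsilon^{-2}q^2n$\\ \hline
Theorem~\ref{thm:fast} & $\epsilon^{-2}n$ & dense & $\epsilon^{-1}z+\epsilon^{-2}q(n+q)$\\ \hline
Theorem~\ref{thm:sparse} & $\epsilon^{-2}n$ & $\epsilon^{-1}$ & $\epsilon^{-1}z+\epsilon^{-2}q(n+q)N^\gamma$\\ \hline
\end{tabular}
\caption{Tensor subspace embeddings for constant $\delta$, with logarithms omitted. Appending an unstructured sketch reduces the rows of any entry, but not its time.}
\end{table}

Corollary~\ref{cor:kernel} gives the consequences for polynomial kernels and for Gaussian kernels on bounded data, with $n$ replaced by the statistical dimension.

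\subsection{Previous Techniques}

\paragraph{\cite{akk20,swyz21}.} These works make every node of the tree an accurate embedding and add up the worst-case errors, which costs powers of $q$. The approach also conflicts with sparsity. An accurate node with nearly $n$ rows needs several nonzeros per column, and column sparsities multiply over the nodes.

\paragraph{\cite{sxz22}.} $\tsp$ stacks independent copies of $\tsk$. Its analysis applies the Hanson--Wright inequality to the signs $\sigma_1(i)\sigma_2(j)$, but these signs are not independent. Claim~\ref{clm:counter} shows that the stated guarantee~\cite[Theorem 2.7]{sxz22} is false. We use the matrix, but none of the results about it.

\subsection{Our Techniques}

\paragraph{Errors Add Across a Level.} Let $P$ be the projector onto the subspace. The variance of a node acting on tensor factor $v$ is governed by $I_v\otimes\tr_vP$, which can have norm $n$. We prove that the sum of these operators over $k$ different factors has norm $O(n+k)$, rather than $nk$. The proof measures half of the factors and uses the outcome to predict the other half. This device comes from de Finetti theorems~\cite{bh13}, and the estimator comes from classical shadows~\cite{hkp20}.

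\paragraph{Choosing the Next Node by Averaging.} Each node changes the subspace seen by the others, so the inequality cannot be applied once and for all. But the nodes of a level commute, so the analysis may reveal them in any order. We always reveal the node whose variance has the smallest inner product with the gradient of a potential. This is the averaging step of~\cite{bss12,sxz22}, used here only inside a proof.

\paragraph{Bounded Trees Suffice.} A tree with one nonzero per column and nearly $n$ rows is not an embedding. We prove that it is unbiased, has small variance, and with high probability stretches the subspace by at most a constant that does not depend on $q$. Stacking $O(\epsilon^{-1}\log(n/\delta))$ independent trees then gives an embedding. The sparsities now add instead of multiplying.

\paragraph{Discussions.} Theorem~\ref{thm:lowerinf} concerns tree-shaped sketches and is not a lower bound for arbitrary algorithms. Our hash functions are fully random tables. The power of $\log N$ in Theorem~\ref{thm:fast} is large and has not been optimized.

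\paragraph{Roadmap.} Section~\ref{sec:prelim} collects definitions and tools. Section~\ref{sec:add} proves the partial trace inequality. Sections~\ref{sec:node} and~\ref{sec:tree} analyze one node and one tree. Section~\ref{sec:rows} reduces the number of rows. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:lower} proves the lower bound.

\section{Preliminaries}\label{sec:prelim}

\begin{itemize}
\item Section~\ref{sec:not} fixes notation and defines the basic sketches.
\item Section~\ref{sec:facts} states the known results that we use.
\item Section~\ref{sec:deg} describes our tool for computing moments.
\end{itemize}

\subsection{Notations}\label{sec:not}

All spaces are finite-dimensional. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{S_r}$ for the spectral, Frobenius and Schatten norms. For a random scalar or matrix, $\|X\|_{L_r}=(\E\|X\|^r)^{1/r}$. Time counts arithmetic operations and table lookups.

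A matrix $A$ acting on factor $v$ of a tensor product, and as the identity on the other factors, is written $(A)_v$. Define
\[
\M_v(P):=\sum_{i,i'}(e_{i'}e_i^\top)_v\,P\,(e_ie_{i'}^\top)_v=I_v\otimes\tr_vP .
\]
If $V_i$ denotes the rows of $V$ whose index in factor $v$ is $i$, then
\begin{equation}\label{eq:M}
V^\top\M_v(VV^\top)V=\sum_{i,i'}(V_i^\top V_{i'})(V_i^\top V_{i'})^\top .
\end{equation}

\begin{definition}[\cite{p13,sxz22}]
Let $\sigma(i),\sigma'(j)\in\{\pm1\}$ and $h(i),h'(j)\in\mathbb Z_w$ all be independent and uniform. $\cs(w)$ maps $e_i$ to $\sigma(i)e_{h(i)}$. $\tsk(w)$ maps $e_i\otimes e_j$ to $\sigma(i)\sigma'(j)e_{h(i)+h'(j)}$. $\tsp(w,t)$ is $t^{-1/2}$ times a vertical stack of $t$ independent copies of $\tsk(w)$.
\end{definition}

The $\tsk$ of $u\otimes u'$ is the cyclic convolution of two $\cs$ vectors. By FFT, $\tsp(w,t)$ can be applied to $u\otimes u'$ in time $O(t(\nnz(u)+\nnz(u')+w\log w))$.

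\subsection{Useful Facts}\label{sec:facts}

\begin{fact}[Lieb--Thirring~\cite{lt76}]\label{f:lt}
For $G,H\succeq0$ and integer $p\ge1$, $\tr[(G^{1/2}HG^{1/2})^p]\le\tr[G^pH^p]$.
\end{fact}

\begin{fact}[Uniform smoothness~\cite{hntw22}]\label{f:smooth}
For independent mean-zero random matrices $E_i$ and $r\ge2$,
$(\E\|\sum_iE_i\|_{S_r}^r)^{2/r}\le(r-1)\sum_i(\E\|E_i\|_{S_r}^r)^{2/r}$.
\end{fact}

\begin{fact}[Matrix Bernstein~\cite{t12}]\label{f:bern}
Let $X_k$ be independent, mean-zero, symmetric $n\times n$ matrices with $\|X_k\|\le R$ and $\|\sum_k\E X_k^2\|\le\sigma^2$. Then $\Pr[\|\sum_kX_k\|\ge x]\le2n\exp(-\frac{x^2/2}{\sigma^2+Rx/3})$.
\end{fact}

\begin{fact}[Khintchine]\label{f:kh}
For vectors $x_j$ in a Hilbert space, independent uniform signs $\sigma_j$ and integer $r\ge1$, $\E\|\sum_j\sigma_jx_j\|^{2r}\le(2r\sum_j\|x_j\|^2)^r$.
\end{fact}

\begin{fact}[\cite{nn14}]\label{f:nn}
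For $\epsilon,\delta<1/3$ and $D\ge n$, every $(n,\epsilon,\delta)$-OSE on $\R^D$ has $\Omega(\min\{D,\epsilon^{-2}(n+\log(1/\delta))\})$ rows.
\end{fact}

\begin{fact}[\cite{lv07}]\label{f:lc}
Convolutions of log-concave densities are log-concave. A log-concave density on $\R$ with variance $\sigma^2$ is everywhere at most $1/\sigma$.
\end{fact}

\subsection{Probability Tools}\label{sec:deg}

Let $\omega_a$ be finitely many independent random variables with finite ranges, and let $\E_a$ average over $\omega_a$. For a vector-valued function $f$ of these variables, put $\|f\|^2=\E\|f\|_2^2$. The Hoeffding decomposition is the orthogonal decomposition $f=\sum_Rf_R$, where
\[
f_R=\Pi_Rf,\qquad \Pi_R=\prod_{a\in R}(1-\E_a)\prod_{a\notin R}\E_a .
\]
The component $f_R$ depends only on the variables indexed by $R$. We say that $f$ has \emph{degree $\ell$} if $f_R=0$ whenever $|R|\ne\ell$. We abbreviate $R\cup\{a\}$ to $R+a$ and $R\setminus\{a\}$ to $R-a$.

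Let $X_a$ be a mean-zero matrix that depends only on $\omega_a$. Put $Y=\sum_aX_a$ and $Y_R=\sum_{a\in R}X_a$. If $a\notin R$, then $X_af_R$ lies in component $R+a$. If $a\in R$, it lies in the sum of components $R$ and $R-a$. So multiplication by $Y$ is a sum $Y_++Y_0+Y_-$ of operators that raise the degree by one, keep it, and lower it by one, with
\begin{equation}\label{eq:ops}
(Y_+f)_R=\sum_{a\in R}X_af_{R-a},\qquad (Y_0f)_R=\Pi_RY_Rf_R .
\end{equation}
The adjoints of $Y_+,Y_0,Y_-$ are $(Y^\top)_-,(Y^\top)_0,(Y^\top)_+$, in this order.

\begin{lemma}\label{lem:deg}
Let $f$ have degree $\ell$.
\begin{enumerate}
\item $\|Y_+f\|^2\le(\ell+1)\|\sum_a\E X_a^\top X_a\|\cdot\|f\|^2$.
\item If $\|Y_R\|\le\kappa$ always holds for all $|R|=\ell$, then $\|Y_0f\|\le\kappa\|f\|$.
\item If every $X_a^\top X_a$ is deterministic, then
$\|(Y^\top)_0Y_+f\|^2\le(\ell+1)\sum_{|R|=\ell}\sum_{a\notin R}\|Y_R^\top X_af_R\|^2$.
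\end{enumerate}
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:ops} and Cauchy--Schwarz, $\|Y_+f\|^2\le(\ell+1)\sum_{|R|=\ell}\sum_{a\notin R}\|X_af_R\|^2$. Since $X_a$ is independent of $f_R$, Part 1 follows. Part 2 is immediate from Eq.~\eqref{eq:ops}.

For Part 3, component $R$ of $(Y^\top)_0Y_+f$ is $\Pi_R\sum_{a\in R}Y_R^\top X_af_{R-a}$. The function $X_a^\top X_af_{R-a}$ does not depend on $\omega_a$, so $\Pi_R$ annihilates it. We may therefore replace $Y_R$ by $Y_{R-a}$. Now drop $\Pi_R$ and apply Cauchy--Schwarz to the $\ell+1$ terms.
\end{proof}

\section{An Additive Bound for Partial Traces}\label{sec:add}

This section proves the inequality that replaces $qn$ by $n+q$. It holds whatever the dimensions of the factors.

\begin{lemma}[Additivity]\label{lem:add}
Let $P$ be an orthogonal projector of rank at most $n$ on $\R^{d_1}\otimes\cdots\otimes\R^{d_k}$. Then
\[
\sum_{v=1}^k\M_v(P)\preceq(7n+2k)I .
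\]
\end{lemma}

\begin{proof}
Fix a unit vector $x$.

{\bf Step 1: Reduction to correlations.} Equip tuples of real matrices $A=(A_1,\ldots,A_k)$ with the norm $\|A\|^2=\sum_v\|A_v\|_F^2$. Consider the linear map $\mathcal X(A)=\sum_v(A_v)_vx$. By the definition of $\M_v$,
\[
\sum_vx^\top\M_v(P)x=\|P\mathcal X\|_F^2 .
\]
The map $P\mathcal X$ has rank at most $n$. Let $\{A^\alpha\}$ be an orthonormal basis of its row space. Then
\[
\|P\mathcal X\|_F^2\le\sum_\alpha\|\mathcal X(A^\alpha)\|_2^2\le n+F,\qquad
F:=\sum_{u\ne v}\sum_\alpha x^\top(A_u^\alpha)_u^\top(A^\alpha_v)_v\,x .
\]
The term $n$ bounds $\sum_{\alpha,v}\|(A_v^\alpha)_vx\|_2^2\le\sum_{\alpha,v}\|A_v^\alpha\|_F^2$. It remains to show that $F\le6n+2k$.

{\bf Step 2: Measuring the factors.} Let $\phi$ be a standard complex Gaussian vector, so that $\E\phi\phi^*=I$. For a real matrix $A$ put $\hat A(\phi)=\phi^*A\phi-\tr A$. Wick's formula gives
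\begin{equation}\label{eq:wick}
\E[\hat A\,\phi\phi^*]=A,\qquad
\E[|\hat A|^2\phi\phi^*]=\|A\|_F^2I+AA^\top+A^\top A\preceq3\|A\|_F^2I .
\end{equation}
Now draw $(\phi_1,\ldots,\phi_k)$ from the probability measure with density $|\langle\phi_1\otimes\cdots\otimes\phi_k,x\rangle|^2$ with respect to independent standard complex Gaussians. Let $z_v$ be the vector with coordinates $\hat A_v^\alpha(\phi_v)$, indexed by $\alpha$. Applying Eq.~\eqref{eq:wick} one factor at a time gives
\[
\sum_{u\ne v}\E\langle z_u,z_v\rangle=F,\qquad \sum_v\E\|z_v\|_2^2\le3n .
\]

{\bf Step 3: Predicting one half from the other.} Independently, put each factor into $L$ or $R$ by a fair coin. Let $z_L=\sum_{u\in L}z_u$ and $z_R=\sum_{v\in R}z_v$. Then
\[
\E\langle z_L,z_R\rangle=F/4,\qquad \E\|z_R\|_2^2\le3n/2+F/4 .
\]
Condition on the partition and on $(\phi_v)_{v\in R}$. The remaining $\phi_u$ have a density of the same form, with $x$ replaced by a complex unit vector $x'$, its normalized contraction with the conditioned vectors. By Eq.~\eqref{eq:wick}, the conditional mean $\mu$ of $z_L$ has coordinates
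\[
\mu_\alpha=\sum_{u\in L}\langle x',(A_u^\alpha)_ux'\rangle=\sum_{u\in L}\tr[A_u^\alpha\varrho_u].
\]
Here $\varrho_u$ is the partial trace of $x'x'^*$ over the other factors. It is positive semidefinite with trace one, so $\|\varrho_u\|_F\le1$. The tuples $A^\alpha$ are orthonormal, so Bessel's inequality gives $\|\mu\|_2^2\le|L|$. Therefore
\[
\frac F4=\E\langle\mu,z_R\rangle\le\frac12\E|L|+\frac12\E\|z_R\|_2^2\le\frac k4+\frac{3n}4+\frac F8 .
\]
This gives $F\le6n+2k$.
\end{proof}

\section{One Node: Variance and Norm of $\tsp$}\label{sec:node}

Let $T$ be a $\tsp(w,t)$ matrix acting on two factors $u,v$ of a tensor product. For a fixed matrix $V$ with at most $n$ columns, define
\[
E:=V^\top((T^\top T-I)\otimes I)V,
\]
where the last identity acts on all other factors. We write $uv$ for the two factors regarded as one.
\begin{itemize}
\item Section~\ref{sec:var} bounds the variance of $E$.
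\item Section~\ref{sec:norm} bounds its high moments.
\item Section~\ref{sec:counter} gives the counterexample to the guarantee stated in~\cite{sxz22}.
\end{itemize}

\subsection{Variance}\label{sec:var}

\begin{lemma}\label{lem:var}
Let $P=VV^\top$. Then $\E E=0$ and
\[
\E E^2\preceq\frac1{wt}V^\top\big(2\M_u(P)+2\M_v(P)+4\M_{uv}(P)\big)V .
\]
\end{lemma}

\begin{proof}
The matrix $E$ is an average of $t$ independent copies of the error for $t=1$, so we may assume $t=1$. Let $V_{ij}$ be the rows with indices $i,j$ in factors $u,v$. Then
\[
E=\sum_{(i,j)\ne(i',j')}\sigma(i)\sigma(i')\sigma'(j)\sigma'(j')\,{\bf1}[h(i)+h'(j)=h(i')+h'(j')]\,V_{ij}^\top V_{i'j'} .
\]
Every indicator has mean $1/w$. Group the terms by their monomial in the signs. These monomials are nonconstant and orthonormal. Hence $\E E=0$, and $\E E^2=\sum\E[HH^\top]$ over their matrix coefficients $H$. We use the inequality $(\sum_{l=1}^mH_l)(\sum_{l=1}^mH_l)^\top\preceq m\sum_lH_lH_l^\top$.

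The monomial $\sigma(i)\sigma(i')$ has coefficient ${\bf1}[h(i)=h(i')](V_i^\top V_{i'}+V_{i'}^\top V_i)$, where $V_i^\top V_{i'}=\sum_jV_{ij}^\top V_{i'j}$. By Eq.~\eqref{eq:M}, these monomials contribute at most $\frac2wV^\top\M_u(P)V$. The monomials $\sigma'(j)\sigma'(j')$ are symmetric. Each monomial of degree four collects four terms of the sum, so these contribute at most $\frac4wV^\top\M_{uv}(P)V$.
\end{proof}

\subsection{High Moments}\label{sec:norm}

Both hash functions of $\tsk$ act by signed cyclic shifts, so one lemma handles both. Let $J$ be the cyclic shift on the first factor of $\R^w\otimes\R^K$. Put $\T(H)=\frac1w\sum_{h\in\mathbb Z_w}J^hHJ^{-h}$.

\begin{lemma}[Random shifts]\label{lem:shift}
Let $Z_a$ be fixed matrices with $wK$ rows and at most $n$ columns. Let $Y=\sum_a\sigma_aJ^{h_a}Z_a$, with independent uniform signs and shifts. For $\beta\in(0,1]$ and integer $r\ge\max\{2,\ln n\}$,
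\[
\big\|\,\|Y\|^2\big\|_{L_r}\le\frac{960e}{\beta^2}\max\Big\{\Big\|\sum_aZ_a^\top Z_a\Big\|,\ e^{\beta r}\Big\|\T\Big(\sum_aZ_aZ_a^\top\Big)\Big\|\Big\}.
\]
\end{lemma}

\begin{proof}
Scale so that the maximum is $1$. Put $\nu=e^{-\beta r}$ and $X_a=\sigma_aJ^{h_a}Z_a$. Then $X_a^\top X_a=Z_a^\top Z_a$ is deterministic, $\sum_aX_a^\top X_a\preceq I$, and $\sum_a\E X_aX_a^\top\preceq\nu I$. In particular $\|Y_R\|\le|R|$.

By Lemma~\ref{lem:deg} and adjointness, each of the three parts of $Y$ and of $Y^\top$ has norm at most $\ell+1$ on degree $\ell$. The part $(Y^\top)_+$ has norm at most $\sqrt{(\ell+1)\nu}$.

We also need a factor $\sqrt\nu$ for $(Y^\top)_0Y_+$. For $|R|=\ell$, we always have
\[
\T(Y_RY_R^\top)\preceq\ell\sum_{a\in R}\T(X_aX_a^\top)=\ell\sum_{a\in R}\T(Z_aZ_a^\top)\preceq\ell\nu I .
\]
Hence
\[
\sum_{a\notin R}\E_a[X_a^\top Y_RY_R^\top X_a]=\sum_{a\notin R}Z_a^\top\T(Y_RY_R^\top)Z_a\preceq\ell\nu I .
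\]
By Part 3 of Lemma~\ref{lem:deg}, $(Y^\top)_0Y_+$ has norm at most $(\ell+1)\sqrt\nu$ on degree $\ell$.

Multiplication by $Y^\top Y$ is thus a sum of five operators that change the degree by $-2,\ldots,2$. Each is a sum of at most three products, so it has norm at most $3(\ell+2)^2$ on degree $\ell$. The only products that raise the degree are $(Y^\top)_+Y_+$, $(Y^\top)_+Y_0$ and $(Y^\top)_0Y_+$. So for the two raising operators the bound improves by a factor $\sqrt\nu$.

Regard $e_i$ as a constant function, and expand $\E[e_i^\top(Y^\top Y)^re_i]$ into $5^r$ words in these operators. A word with exactly $j$ raising letters never exceeds degree $2j$. Its contribution is at most
\[
(12(j+1)^2)^r\nu^{j/2}=\big(12(j+1)^2e^{-\beta j/2}\big)^r\le(192/\beta^2)^r,
\]
because $j+1\le(4/\beta)e^{\beta j/4}$. Thus $\E\tr[(Y^\top Y)^r]\le n(960/\beta^2)^r$. Finally, $n^{1/r}\le e$.
\end{proof}

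\begin{lemma}\label{lem:norm}
There is an absolute constant $C_1\ge1$ with the following property. Let $\|V\|\le1$, $\beta\in(0,1]$, let $r\ge\max\{2,\ln n\}$ be an integer, and let $w\ge w_0:=rne^{\beta r}$. Then
\[
\|E\|_{L_r}\le C_1\beta^{-4}\min\{1,\sqrt{r/t}\}.
\]
\end{lemma}

\begin{proof}
First let $t=1$. Write $V_{\cdot j}$ for the rows with index $j$ in factor $v$. Define
\[
Z_i=\sum_j\sigma'(j)\,e_{h'(j)}\otimes V_{ij},\qquad\text{so that}\qquad (T\otimes I)V=\sum_i\sigma(i)J^{h(i)}Z_i .
\]
Up to the order of its rows, the vertical stack of the $Z_i$ is a sum of random signed shifts of the matrices $e_0\otimes V_{\cdot j}$. For these matrices the two norms in Lemma~\ref{lem:shift} are at most $1$ and $\|V\|_F^2/w\le n/w$. Hence $\|\sum_iZ_i^\top Z_i\|_{L_r}=O(\beta^{-2})$.

In the Fourier basis of $\mathbb C^w$, the map $\T$ keeps only the $w$ diagonal blocks. Bounding each block by its trace, with $\zeta=e^{2\pi\sqrt{-1}/w}$, gives
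\[
\nu':=\Big\|\T\Big(\sum_iZ_iZ_i^\top\Big)\Big\|\le\max_{f\in\mathbb Z_w}\frac1w\Big\|\sum_j\sigma'(j)\zeta^{fh'(j)}V_{\cdot j}\Big\|_F^2 .
\]
Bound the $r$-th power of the maximum by a sum over $f$, and use Fact~\ref{f:kh}. This gives
\[
e^{\beta r}\|\nu'\|_{L_r}\le2rne^{\beta r}w^{1/r-1}\le2w_0^{1/r}\le2e^3 .
\]
Now apply Lemma~\ref{lem:shift} to $(\sigma,h)$, conditionally on $(\sigma',h')$, and then Minkowski's inequality. We get $\|\,\|(T\otimes I)V\|^2\|_{L_r}=O(\beta^{-4})$, and so $\|E\|_{L_r}=O(\beta^{-4})$.

For general $t$, the matrix $E$ is an average of $t$ independent mean-zero copies. The triangle inequality gives the first bound in the minimum. Fact~\ref{f:smooth} gives the second, since $\|\cdot\|\le\|\cdot\|_{S_r}\le e\|\cdot\|$ on matrices of size at most $n$.
\end{proof}

\subsection{A Counterexample}\label{sec:counter}

\begin{claim}\label{clm:counter}
Let $T$ be a $\tsp(w,s)$ matrix on $\R^d\otimes\R^d$, and let $k=\lceil\sqrt{2s}\rceil\le d$. For the unit vector $x=k^{-1/2}(e_1+\cdots+e_k)$,
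\[
\Pr[\|T(x\otimes x)\|_2^2\ge2]\ge(2w)^{-2k}.
\]
\end{claim}

\begin{proof}
With the stated probability, the first block has $h=h'=0$ and $\sigma=\sigma'=1$ on $\{1,\ldots,k\}$. One coordinate of $T(x\otimes x)$ then equals $k/\sqrt s\ge\sqrt2$.
\end{proof}

In~\cite{sxz22} the parameters are $w=\Theta(1/\epsilon)$ and $s=\Theta(\epsilon^{-1}\log(1/\delta))$. For fixed $\epsilon<0.4$ and $\delta\to0$, the probability in Claim~\ref{clm:counter} is at least $\exp(-O(\sqrt{\log(1/\delta)}))$, which exceeds $\delta$. The argument needs only $k$-wise independence, so it also applies to the hash functions used there. Theorem~\ref{thm:sparse} with $n=1$ and $q=2$ attains the claimed rows and sparsity, at an additive cost of $O(\epsilon^{-2}(\epsilon\delta)^{-\gamma})$ in time.

\section{One Tree: Revealing the Nodes by Averaging}\label{sec:tree}

Assume that $q$ is a power of two. Take the complete binary tree whose leaves are the $q$ factors. Place an independent $\tsp(w,t)$ matrix at each internal node, acting on the tensor product of the outputs of its children. This defines a linear map $\Phi:(\R^d)^{\otimes q}\to\R^{wt}$. We denote its distribution by $\mathsf{Tree}(w,t)$.

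\begin{lemma}\label{lem:tree}
Let $2\le p\le r$ be integers and let $\theta>0$. Suppose that the error of one node satisfies $\|E\|_{L_r}\le\theta$ for every $V$ with at most $n$ columns and $\|V\|\le1$. Put
\[
\eta=\frac{56(n+q)}{wt},\qquad\Lambda=(1+\ln q)\log_2q,\qquad B=p^2(1+e\theta)^p .
\]
Let $U$ have at most $n$ orthonormal columns, and let $G=(\Phi U)^\top\Phi U$. Then $\E G=I$, and
\begin{enumerate}
\item $\E\tr[G^p]\le n\exp(B\eta\Lambda+Bqe^{-r})$;
\item $\E(G-I)^2\preceq\eta\Lambda\cdot\E\|G\|^2\cdot I$.
\end{enumerate}
\end{lemma}

\begin{proof}
We apply the node matrices to $U$ one at a time, level by level from the bottom. Nodes of the same level act on different factors, so their order does not affect $\Phi U$. We may choose the next node of the level as a function of the matrices revealed so far. Its matrix is then still independent of the past, with its original distribution.

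{\bf One step.} Condition on the past. Let $V$ be the current matrix and let $H=V^\top V$. Write $V=QH^{1/2}$, where $Q$ is a partial isometry. Then $QQ^\top$ is a projector of rank at most $n$. Suppose that $k$ nodes of the current level remain. Applying node $v$ replaces $H$ by
\[
H'=H^{1/2}(I+E_v)H^{1/2},\qquad E_v=Q^\top((T_v^\top T_v-I)\otimes I)Q\succeq-I .
\]
By Lemma~\ref{lem:var}, $\E E_v=0$. So in any order the matrices $H$ form a martingale from $I$ to $G$.

We apply Lemma~\ref{lem:add} three times: to the left inputs of the $k$ remaining nodes, to their right inputs, and to the pairs of inputs. Each time all other factors are merged into one, so there are at most $q$ factors. Together with Lemma~\ref{lem:var}, this gives
\[
\sum_v\E E_v^2\preceq\frac{(2+2+4)\cdot7(n+q)}{wt}I=\eta I .
\]
Hence for any $W\succeq0$ determined by the past, some remaining node $v$ satisfies
\begin{equation}\label{eq:avg}
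\tr[W\,\E E_v^2]\le\frac\eta k\tr[W].
\end{equation}
The values of $k$ over the $q-1$ steps form a deterministic sequence, and their reciprocals sum to at most $\Lambda$.

{\bf Proof of Part 1.} Taylor's theorem gives $(1+x)^p\le1+px+p^2x^2(1+|x|)^{p-2}$ for real $x$. If $|x|\le e\theta$, the last term is at most $Bx^2$. Otherwise it is at most
\[
p^2(1+|x|)^p\le B(|x|/e\theta)^p\le B(|x|/e\theta)^r .
\]
Applying this to the eigenvalues of $E_v$ and taking expectations,
\[
\E(I+E_v)^p\preceq(1+Be^{-r})I+B\,\E E_v^2 .
\]
Choose $v$ by Eq.~\eqref{eq:avg} with $W=H^p$. By Fact~\ref{f:lt},
\[
\E\tr[H'^p]\le\tr[H^p\,\E(I+E_v)^p]\le(1+Be^{-r}+B\eta/k)\tr[H^p].
\]
Multiplying these factors over all steps proves Part 1.

{\bf Proof of Part 2.} Fix a unit vector $y$. This time choose $v$ by Eq.~\eqref{eq:avg} with $W=H^{1/2}yy^\top H^{1/2}$. Then
\[
\E\|(H'-H)y\|_2^2\le\|H\|\cdot\E\|E_vH^{1/2}y\|_2^2\le\frac\eta k\|H\|^2 .
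\]
At every step $H$ is a conditional expectation of $G$, so $\E\|H\|^2\le\E\|G\|^2$ by Jensen's inequality. Martingale increments are orthogonal. Summing over the steps gives $\E\|(G-I)y\|_2^2\le\eta\Lambda\,\E\|G\|^2$.
\end{proof}

\section{Reducing to the Optimal Number of Rows}\label{sec:rows}

The last step applies a separate $\cs$ to the output of each tree. We therefore need the Nelson--Nguyen bound with a different matrix in every block.

\begin{lemma}\label{lem:rows}
Let $V_1,\ldots,V_s$ be fixed matrices with the same number of columns, at most $n$, and with $\|V_k\|\le1$. Let $D_1,\ldots,D_s$ be independent $\cs(m)$ matrices. For every integer $\rho\ge1$, with probability at least $1-ne^{-2\rho}$,
\[
\Big\|\sum_{k=1}^sV_k^\top(D_k^\top D_k-I)V_k\Big\|=O\Big(\sqrt{\frac{s(n+\rho)}m}+\frac{n+\rho}m+\rho\Big).
\]
\end{lemma}

\begin{proof}
List the rows of all the matrices as $v_a^\top$, and let $k(a)$ be the block of row $a$. Within each block $\sum_av_av_a^\top\preceq I$. Hence $\|v_a\|_2\le1$, and $\sum_a\|v_a\|_2^2\le n$ within each block.

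Let $\xi_a\in\R^{sm}$ be the column of $D_{k(a)}$ that multiplies row $a$, placed in block $k(a)$. Put $X_a=\xi_av_a^\top$, $Y=\sum_aX_a$ and $\Sigma=\sum_av_av_a^\top\preceq sI$. The matrix to be bounded is $Y^\top Y-\Sigma$.

For a function $f$ of degree $\ell$, a set $R$ of size $\ell-1$ and a coordinate $j\in[sm]$, define
\[
g_{R,a,j}=\sqrt m\,\E_a[\xi_a(j)f_{R+a}]\quad\text{if }a\notin R,\qquad g_{R,a,j}=0\quad\text{if }a\in R .
\]
This vanishes unless $j$ lies in block $k(a)$. For those $j$ the functions $\sqrt m\,\xi_a(j)$ are orthonormal, so Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_{R,a,j}\|g_{R,a,j}\|^2\le\ell\|f\|^2 .
\end{equation}
We prove four bounds for functions $f$ of degree $\ell$.

{\bf Part 1: $\big|\|Y_+f\|^2-\langle f,\Sigma f\rangle\big|\le2\ell\|f\|^2$.} Expand the square using Eq.~\eqref{eq:ops}. The diagonal terms sum to $\sum_{|R|=\ell}\sum_{a\notin R}\|\langle v_a,f_R\rangle\|^2$. This differs from $\langle f,\Sigma f\rangle$ by the terms with $a\in R$, which total at most $\ell\|f\|^2$. The cross terms sum to
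\[
\frac1m\sum_{R,j}\sum_{a\ne a'}\E\big[\langle v_a,g_{R,a',j}\rangle\langle v_{a'},g_{R,a,j}\rangle\big],
\]
where only rows $a,a'$ in the block of $j$ contribute. Use $|xy|\le(x^2+y^2)/2$, the bound $\sum_av_av_a^\top\preceq I$ in that block, and Eq.~\eqref{eq:bessel}. The absolute value is at most $\ell\|f\|^2/m$.

{\bf Part 2: $\|(Y^\top)_+f\|^2\le\frac{n+2\ell}m\|f\|^2$.} Here $f$ takes values in $\R^{sm}$. The diagonal terms sum to
\[
\sum_{|R|=\ell}\sum_{a\notin R}\|v_a\|_2^2\,\|\langle\xi_a,f_R\rangle\|^2\le\frac nm\|f\|^2,
\]
because $\E\xi_a\xi_a^\top$ is $1/m$ times the projector onto block $k(a)$. The cross terms sum to
\[
\frac1m\sum_{R,j,j'}\sum_{a\ne a'}\langle v_a,v_{a'}\rangle\,\E\big[g_{R,a,j}(j')\,g_{R,a',j'}(j)\big].
\]
Put $y_{R,j,j'}=\sum_av_a\,g_{R,a,j}(j')$. This sum runs over one block, so $\|y_{R,j,j'}\|^2\le\sum_a\|g_{R,a,j}(j')\|^2$. If the terms $a=a'$ are included, the cross sum becomes $\frac1m\sum_{R,j,j'}\langle y_{R,j,j'},y_{R,j',j}\rangle$. By Cauchy--Schwarz and Eq.~\eqref{eq:bessel}, its absolute value is at most $\ell\|f\|^2/m$. The terms $a=a'$ obey the same bound for the same reasons.

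{\bf Part 3: $\|Y_0f\|^2\le\ell\|f\|^2$.} Let $R_k$ be the part of $R$ in block $k$. Block $k$ of $Y_R$ is a matrix of squared Frobenius norm $|R_k|$ times $V_k$. So its squared Frobenius norm is at most $|R_k|$. Thus $\|Y_R\|^2\le|R|$, and Part 2 of Lemma~\ref{lem:deg} applies.

{\bf Part 4: $\|(Y^\top)_0Y_+f\|\le(\ell+1)\|f\|$.} The matrices $X_a^\top X_a=v_av_a^\top$ are deterministic. For $a\notin R$, the bound in Part 3 gives $\E_a\|Y_R^\top\xi_a\|_2^2\le|R_{k(a)}|/m$. Summing block by block,
\[
\sum_{a\notin R}\|Y_R^\top X_af_R\|^2\le\frac{|R|}m\|f_R\|^2 .
\]
Now use Part 3 of Lemma~\ref{lem:deg}.

{\bf Conclusion.} Work on degrees at most $2\rho+2$, and put $\alpha=\sqrt{(n+\rho)/m}$. The operator $Y^\top Y$ is a sum of nine products. Each changes the degree by a fixed amount, so its norm is the largest of its norms on single degrees.

By Part 1, the self-adjoint operator $(Y^\top)_-Y_+-\Sigma$ has norm $O(\rho)$. By Parts 3 and 4, so do $(Y^\top)_0Y_0$, $(Y^\top)_0Y_+$ and the adjoint $(Y^\top)_-Y_0$. Each of the other five products contains $(Y^\top)_+$ or its adjoint $Y_-$, which have norm $O(\alpha)$ by Part 2. Its other factor has norm $O(\sqrt{s+\rho}+\alpha)$ by Parts 1 to 3.

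So $Y^\top Y-\Sigma$ has norm at most some $\kappa=O(\alpha\sqrt s+\alpha^2+\rho)$ on degrees up to $2\rho$. Applying it $\rho$ times to the constant functions $e_i$ gives
\[
\E\tr[(Y^\top Y-\Sigma)^{2\rho}]=\sum_i\|(Y^\top Y-\Sigma)^\rho e_i\|^2\le n\kappa^{2\rho}.
\]
Markov's inequality at the threshold $e\kappa$ finishes the proof.
\end{proof}

\section{Fast and Sparse Tensor Embeddings}\label{sec:main}

\begin{itemize}
\item Section~\ref{sec:alg} describes the sketch.
\item Section~\ref{sec:res} proves its guarantees.
\item Section~\ref{sec:ker} applies it to kernel matrices.
\end{itemize}

\subsection{Algorithm}\label{sec:alg}

We pad $q$ to a power of two with one-dimensional factors, which at most doubles it. The sketch $S$ is $s^{-1/2}$ times the vertical stack of $D_1\Phi_1,\ldots,D_s\Phi_s$. It has $b=sm$ rows.

\begin{algorithm}[ht]
\caption{Stacked Tree Sketch}\label{alg}
\begin{algorithmic}[1]
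\State {\bf data structure} \textsc{StackedTree} \Comment{Theorem~\ref{thm:main}}
\Procedure{Init}{$s,m,w,t$}
\State Draw independent $\Phi_k\sim\mathsf{Tree}(w,t)$ and $D_k\sim\cs(m)$ for $k\in[s]$
\EndProcedure
\Procedure{Apply}{$u_1,\ldots,u_q$}
\For{$k=1\to s$}
\State Place $u_1,\ldots,u_q$ at the leaves of tree $k$
\For{each internal node $v$, from the bottom up}
\State $y_v\gets T_{k,v}(y_{\mathrm{left}(v)}\otimes y_{\mathrm{right}(v)})$ \Comment{$t$ convolutions of length $w$}
\EndFor
\State $o_k\gets s^{-1/2}D_k\,y_{\mathrm{root}}$
\EndFor
\State \Return $(o_1,\ldots,o_s)$
\EndProcedure
\State {\bf end data structure}
\end{algorithmic}
\end{algorithm}

\subsection{Main Result}\label{sec:res}

\begin{theorem}[Formal version of Theorems~\ref{thm:fast} and~\ref{thm:sparse}]\label{thm:main}
Let $n,d\ge1$, $q\ge2$, $\epsilon,\delta\in(0,1/2)$ and $N=nq/(\epsilon\delta)$. In each of the following settings, Algorithm~\ref{alg} has parameters for which $S$ is an $(n,\epsilon,\delta)$-OSE with $b=O(\epsilon^{-2}(n+\log(1/\delta)))$ rows.
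\begin{enumerate}
\item \textsc{Apply} takes time $\wt O(\epsilon^{-1}z+\epsilon^{-2}q(n+q))$, where $z=\sum_i\nnz(u_i)$.
\item For any fixed $\gamma\in(0,1]$, every column of $S$ has exactly $s=O(\epsilon^{-1}\log(n/\delta))$ nonzeros. They equal $\pm s^{-1/2}$ and can be listed in time $O(qs)$. \textsc{Apply} takes time $O(sz+\epsilon^{-2}q(n+q)N^\gamma)$. In this setting all constants, including the one in $b$, depend on $\gamma$.
\end{enumerate}
The number of random table entries drawn by \textsc{Init} obeys the bound for \textsc{Apply} with $z=qd$.
\end{theorem}

\begin{proof}
{\bf Parameters.} Let $r=\lceil2\ln N\rceil+r_0$, where the integer constant $r_0$ is chosen last. Then $n,q\le e^{r/2}$ and $\Lambda\le r^2$.

In Setting 1, take $\beta=1/r$, $t=r^{12}$, $p=r$ and $c=1$. Let $w$ be the least power of two above $3r(n+q)/\epsilon$. For large $r_0$, Lemma~\ref{lem:norm} allows $\theta=1/r$. Then $B\le16r^2$ and $\eta\le56\epsilon r^{-13}$.

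In Setting 2, take $\beta=\gamma/8$ and $t=1$. Let $w$ be the least power of two above $(n+q)e^{2\beta r}/\epsilon$. For large $r_0$, Lemma~\ref{lem:norm} allows $\theta=C_1\beta^{-4}$. Put
\[
c=\frac{\beta}{4\ln(1+e\theta)},\qquad p=\lceil cr\rceil .
\]
For large $r_0$ we have $2\le p\le2cr\le r$. Then $B\le e^{\beta r}$ and $\eta\le56\epsilon e^{-2\beta r}$.

In both settings, for large $r_0$,
\begin{equation}\label{eq:par}
p\ge cr,\qquad B\eta\Lambda\le\epsilon,\qquad Bqe^{-r}\le1 .
\end{equation}
Put $L=e^{2/c}$, which does not depend on $r_0$. Let $C_2$ be a constant that is large in terms of $L$, and set
\[
\rho=\lceil\ln(8n/\delta)\rceil,\qquad s=\lceil C_2\rho/\epsilon\rceil,\qquad m=\Big\lceil\frac{C_2(n+\rho)}{\epsilon^2s}\Big\rceil .
\]
Then $b=sm$ is as stated. Since $s=O(N)$, we may also take $r_0$ so large that $se^{-r}\le\delta/4$ and $Le^{-r}\le\epsilon/4$.

{\bf One tree.} Fix $U$ and put $G_k=(\Phi_kU)^\top\Phi_kU$. Lemma~\ref{lem:tree} and Eq.~\eqref{eq:par} give $\E\|G_k\|^p\le e^2n\le e^r$. Consequently
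\[
\E(\|G_k\|/L)^p\le e^{-r},\qquad\E\|G_k\|^2\le L,\qquad\E(G_k-I)^2\preceq\epsilon LI .
\]
With probability at least $1-\delta/4$, all $s$ matrices satisfy $\|G_k\|\le L$.

{\bf Averaging the trees.} Put $X_k=(G_k-I){\bf1}[\|G_k\|\le L]$. Then $\|X_k\|\le L$ and $\E X_k^2\preceq\epsilon LI$. Since $\E G_k=I$,
\[
\|\E X_k\|\le\E\big[\|G_k\|\,{\bf1}[\|G_k\|>L]\big]\le Le^{-r}\le\epsilon/4 .
\]
By Fact~\ref{f:bern},
\[
\Pr\Big[\Big\|\frac1s\sum_k(X_k-\E X_k)\Big\|\ge\frac\epsilon4\Big]\le2ne^{-s\epsilon/(40L)}\le\delta/4 .
\]
So with probability at least $1-\delta/2$, we have $\max_k\|G_k\|\le L$ and $\|\frac1s\sum_kG_k-I\|\le\epsilon/2$.

{\bf The last layer.} Condition on trees with these properties. Apply Lemma~\ref{lem:rows} to $V_k=\Phi_kU/\sqrt L$. Except with probability $ne^{-2\rho}\le\delta/4$,
\[
\Big\|U^\top S^\top SU-\frac1s\sum_kG_k\Big\|\le O(L)\cdot\Big(\sqrt{\frac{n+\rho}b}+\frac{n+\rho}b+\frac\rho s\Big)\le\frac\epsilon2 .
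\]
This proves the embedding property.

{\bf Running time.} The bottom nodes read the inputs, and every other node reads two vectors of length $tw$. So \textsc{Apply} takes time
\[
O\big(stz+sqtw(t+\log w)+b\big),
\]
and the tables have $O(stq(d+tw))$ entries. In Setting 1, $t$ is polylogarithmic and $sw=\wt O(\epsilon^{-2}(n+q))$. In Setting 2, $t=1$ and $sw\log w=O(\epsilon^{-2}(n+q)r^2N^{\gamma/2})$. This gives the stated times. When $t=1$, each $D_k\Phi_k$ sends a standard basis vector to a signed standard basis vector, which is found with $O(q)$ lookups.
\end{proof}

\subsection{Kernel Matrices}\label{sec:ker}

\begin{corollary}\label{cor:kernel}
Let $X$ have columns $x_1,\ldots,x_M\in\R^d$, and let $\lambda>0$ and $\epsilon,\delta\in(0,1/2)$. Let $K$ be one of the following matrices:
\begin{itemize}
\item $K_{ij}=\sum_{l=0}^qc_l\langle x_i,x_j\rangle^l$, with all $c_l\ge0$ and $q\ge2$;
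\item $K_{ij}=\exp(-\|x_i-x_j\|_2^2/2)$, with all $\|x_i\|_2^2\le R$. In this case put $q=\lceil2eR+\log_2(4+\frac{2M}{\epsilon\lambda})\rceil$.
\end{itemize}
Given an integer $n\ge\max\{1,\tr[K(K+\lambda I)^{-1}]\}$, we can compute a matrix $Z$ with $O(\epsilon^{-2}(n+\log(M/\delta)))$ rows such that, with probability at least $1-\delta$,
\[
(1-\epsilon)(K+\lambda I)\preceq Z^\top Z+\lambda I\preceq(1+\epsilon)(K+\lambda I).
\]
After \textsc{Init}, the time is $\wt O(\epsilon^{-1}q\,\nnz(X)+\epsilon^{-2}Mq(n+q))$, where $\wt O$ also hides powers of $\log M$.
\end{corollary}

\begin{proof}
Consider the first case, and pad the coefficients with zeros so that $q$ is a power of two. Add a coordinate $e_0$ to $\R^d$, and define
\[
\psi(x)=\sum_{l=0}^q\sqrt{c_l}\,x^{\otimes l}\otimes e_0^{\otimes(q-l)} .
\]
The matrix $A$ with columns $\psi(x_i)$ satisfies $A^\top A=K$. We output $Z=SA$, where $S$ comes from Setting 1 with parameters $(2n,\epsilon/2,\delta/M^2)$.

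To compute $S\psi(x)$, define for each interval of factors $\mathcal I=(a,a']$
\[
F_{\mathcal I}=\sum_{l\in\mathcal I}\sqrt{c_l}\,x^{\otimes(l-a)}\otimes e_0^{\otimes(a'-l)} .
\]
For consecutive intervals, $F_{\mathcal I\cup\mathcal J}=F_{\mathcal I}\otimes e_0^{\otimes|\mathcal J|}+x^{\otimes|\mathcal I|}\otimes F_{\mathcal J}$. Also $\psi(x)=F_{(0,q]}+\sqrt{c_0}\,e_0^{\otimes q}$. So each node maintains the sketches of $F_{\mathcal I}$, $x^{\otimes|\mathcal I|}$ and $e_0^{\otimes|\mathcal I|}$, using four bilinear evaluations.

For correctness we use the blocking argument of~\cite{cnw16}. The matrix $V=A(K+\lambda I)^{-1/2}$ has $\|V\|\le1$ and $\|V\|_F^2\le n$. Split its singular values, in decreasing order, into groups of $n$. The largest values $\tau_j$ of the groups satisfy $\sum_j\tau_j^2\le1+\|V\|_F^2/n\le2$. With probability at least $1-\delta$, the sketch embeds the left singular space of every pair of groups.

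For a unit vector $y$, write $Vy=\sum_jy_j$ according to the groups. Cauchy--Schwarz gives $\sum_j\|y_j\|_2\le\sqrt2$. Therefore
\[
|y^\top V^\top(S^\top S-I)Vy|\le\frac\epsilon2\Big(\sum_j\|y_j\|_2\Big)^2\le\epsilon,
\]
which is the claim.

In the Gaussian case, $K_{ij}=e^{-\|x_i\|_2^2/2}e^{-\|x_j\|_2^2/2}\sum_l\langle x_i,x_j\rangle^l/l!$. Let $K'$ keep the terms with $l\le q$. Since $R^l/l!\le2^{-l}$ for $l>q$,
\[
0\preceq K-K'\preceq M2^{-q}I\preceq\frac{\epsilon\lambda}2I .
\]
In particular $\tr[K'(K'+\lambda I)^{-1}]\le n$. Apply the argument above to $K'$ with accuracy $\epsilon/2$, multiplying $\psi(x)$ by $e^{-\|x\|_2^2/2}$.
\end{proof}

\section{A Lower Bound for Tree-Shaped Sketches}\label{sec:lower}

\begin{definition}[Tree sketch]
Fix a rooted binary tree whose leaves are the $q$ factors, and a width $w_v$ for each of its $q-1$ internal nodes. Leaf $i$ outputs $u_i$. Node $v$ applies a bilinear map to the outputs of its children and outputs a vector in $\R^{w_v}$. The root outputs $S(u_1\otimes\cdots\otimes u_q)$. The bilinear maps may have any joint distribution.
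\end{definition}

The tree need not be balanced. This class contains $\tsk$, tensor train sketches and the sketches of~\cite{akk20}. It also contains Algorithm~\ref{alg}, whose widths in Setting 1 sum to $\wt O(\epsilon^{-2}q(n+q))$.

\begin{theorem}[Formal version of Theorem~\ref{thm:lowerinf}]\label{thm:lower}
Let $q\ge2$, $\epsilon\in(0,1/4)$ and $d\ge40\epsilon^{-2}(n+q)$. If a tree sketch is an $(n,\epsilon,1/10)$-OSE, then $\sum_vw_v=\Omega(\epsilon^{-2}q(n+q))$.
\end{theorem}

\begin{proof}
{\bf The term $qn$.} Fix an internal node $v$ and a leaf below it. Set all other inputs to $e_1$. The resulting linear map on $\R^d$ is an $(n,\epsilon,1/10)$-OSE of rank at most $w_v$. After a rotation it has $w_v$ rows, so $w_v=\Omega(\epsilon^{-2}n)$ by Fact~\ref{f:nn}. Now sum over the $q-1$ nodes.

{\bf The term $q^2$.} Let $x=g_1\otimes\cdots\otimes g_q$ with independent $g_i\sim\mathcal N(0,I/d)$. Then $\|x\|_2^2$ has mean $1$ and variance
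\[
(1+2/d)^q-1\le4q/d\le\epsilon^2/10 .
\]
By Chebyshev's inequality and the embedding property, $(1-\epsilon)^2\le\|Sx\|_2^2\le(1+\epsilon)^2$ with probability at least $0.8$. Fix bilinear maps for which this holds with probability at least $0.8$ over $x$. On this event, $\ln\|Sx\|_2^2$ lies in a fixed interval of length $5\epsilon$.

Let $\mathcal V$ be the set of nodes with a leaf child, so $|\mathcal V|\ge q/2$. For $v\in\mathcal V$, choose one leaf child, and condition on the output $y$ of the other child. The output of $v$ is then a centered Gaussian vector in $\R^{w_v}$, with a covariance $\Gamma_v(y)$ that is quadratic in $y$. We can generate it as
\[
\chi_v\,\Gamma_v(y)^{1/2}\vartheta_v,
\]
where $\vartheta_v$ is uniform on the unit sphere and $\chi_v^2$ is chi-square with $w_v$ degrees of freedom. These variables are independent of each other and of everything generated elsewhere.

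The map $y\mapsto\Gamma_v(y)^{1/2}$ is positively homogeneous of degree one, and the other nodes are bilinear. By induction up the tree, $Sx$ is distributed as $(\prod_{v\in\mathcal V}\chi_v)\,y'$, where $y'$ is independent of all the $\chi_v$. Fixing a suitable value of $y'$, the sum $\sum_{v\in\mathcal V}\ln\chi_v^2$ lies in some interval of length $5\epsilon$ with probability at least $0.8$.

The variable $\ln\chi_v^2$ has a density proportional to $\exp(w_v\xi/2-e^\xi/2)$, which is log-concave. Its variance is the trigamma value $\sum_{j\ge0}(w_v/2+j)^{-2}\ge2/w_v$. By Fact~\ref{f:lc}, the standard deviation of the sum is at most $5\epsilon/0.8$. Hence $\sum_{v\in\mathcal V}1/w_v\le20\epsilon^2$. Cauchy--Schwarz now gives
\[
\sum_vw_v\ge\frac{|\mathcal V|^2}{20\epsilon^2}\ge\frac{q^2}{80\epsilon^2}.\qedhere
\]
\end{proof}

\begin{thebibliography}{SWYZ21}\small

\bibitem[AKK$^+$20]{akk20} T.~D. Ahle, M.~Kapralov, J.~B.~T. Knudsen, R.~Pagh, A.~Velingker, D.~P. Woodruff and A.~Zandieh. Oblivious sketching of high-degree polynomial kernels. SODA, 2020.

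\bibitem[ANW14]{anw14} H.~Avron, H.~L. Nguyen and D.~P. Woodruff. Subspace embeddings for the polynomial kernel. NIPS, 2014.

\bibitem[BH13]{bh13} F.~G.~S.~L. Brand\~ao and A.~W. Harrow. Quantum de Finetti theorems under local measurements with applications. STOC, 2013.

\bibitem[BKW22]{bkw22} S.~Bamberger, F.~Krahmer and R.~Ward. Johnson--Lindenstrauss embeddings with Kronecker structure. SIAM J. Matrix Anal. Appl., 2022.

\bibitem[BSS12]{bss12} J.~Batson, D.~A. Spielman and N.~Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.

\bibitem[CDD25]{cdd25} S.~Chenakkod, M.~Derezi\'nski and X.~Dong. Optimal subspace embeddings: resolving Nelson--Nguyen conjecture up to sub-polylogarithmic factors. Preprint, 2025.

\bibitem[CDF26]{cdf26} P.~Cazeaux, M.-S. Dupuy and R.~Figueroa Justiniano. Linear-scaling tensor train sketching. Preprint, 2026. Cited from memory.

\bibitem[CNW16]{cnw16} M.~B. Cohen, J.~Nelson and D.~P. Woodruff. Optimal approximate matrix product in terms of stable rank. ICALP, 2016.

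\bibitem[CW13]{cw13} K.~L. Clarkson and D.~P. Woodruff. Low rank approximation and regression in input sparsity time. STOC, 2013.

\bibitem[Hei26]{h26} D.~Heidary. SparseStack is an optimal oblivious subspace embedding. Preprint, 2026. Cited from memory; no statement from it is used.

\bibitem[HKP20]{hkp20} H.-Y. Huang, R.~Kueng and J.~Preskill. Predicting many properties of a quantum system from very few measurements. Nature Physics, 2020.

\bibitem[HNTW22]{hntw22} D.~Huang, J.~Niles-Weed, J.~A. Tropp and R.~Ward. Matrix concentration for products. Found. Comput. Math., 2022.

\bibitem[JKW21]{jkw21} R.~Jin, T.~G. Kolda and R.~Ward. Faster Johnson--Lindenstrauss transforms via Kronecker products. Information and Inference, 2021.

\bibitem[KN14]{kn14} D.~M. Kane and J.~Nelson. Sparser Johnson--Lindenstrauss transforms. J. ACM, 2014.

\bibitem[LT76]{lt76} E.~H. Lieb and W.~E. Thirring. Inequalities for the moments of the eigenvalues of the Schr\"odinger Hamiltonian and their relation to Sobolev inequalities. Studies in Mathematical Physics, 1976.

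\bibitem[LV07]{lv07} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures \& Algorithms, 2007.

\bibitem[MS22]{ms22} L.~Ma and E.~Solomonik. Cost-efficient Gaussian tensor network embeddings for tensor-structured inputs. NeurIPS, 2022.

\bibitem[NN13]{nn13} J.~Nelson and H.~L. Nguyen. OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings. FOCS, 2013.

\bibitem[NN14]{nn14} J.~Nelson and H.~L. Nguyen. Lower bounds for oblivious subspace embeddings. ICALP, 2014.

\bibitem[Pag13]{p13} R.~Pagh. Compressed matrix multiplication. ACM Trans. Comput. Theory, 2013.

\bibitem[SWYZ21]{swyz21} Z.~Song, D.~P. Woodruff, Z.~Yu and L.~Zhang. Fast sketching of polynomial kernels of polynomial degree. ICML, 2021.

\bibitem[SXZ22]{sxz22} Z.~Song, Z.~Xu and L.~Zhang. Speeding up sparsification using inner product search data structures. arXiv preprint, April 2022.

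\bibitem[Tro12]{t12} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

\bibitem[WZ22]{wz22} D.~P. Woodruff and A.~Zandieh. Leverage score sampling for tensor product matrices in input sparsity time. ICML, 2022.

\end{thebibliography}
\end{document}
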